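\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{train}}}
\newcommand{\Dte}{\mathcal{D}_{\mathrm{test}}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tC}{\widetilde{C}^{\alpha}}

\title{A counting proof of the consistency of\\ prediction balls in metric spaces}
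\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugosi and Matabuena showed that split conformal prediction balls (under
homoscedasticity) and $k$-nearest neighbor prediction balls (in general)
converge to the oracle region when the response lies in a metric space. We
deduce both theorems from one counting inequality. It compares the rank of the
new residual with a sum of independent indicators whose means are bounded by the
definition of a quantile. The proof does not pass through the convergence of a
distribution function or of a radius, and it uses no consistency theorem for
nearest neighbor regression. The facts it needs about neighbors are proved in
full. The hypotheses are slightly weaker than the original ones, and distance
ties may be broken by any rule based on the predictors.
\end{abstract}

\section{Introduction}

\subsection{Motivation and goal}

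When a response is a distribution, a graph or a shape, the natural substitute
for a prediction interval is a ball. \citet{LM24} fit the center of the ball on
one part of the sample. For the radius they take an empirical quantile of the
residuals in the other part, using either all of them or only those of the $k$
nearest neighbors. Their main theoretical results, Theorems~3 and~5 of that
paper, state that these two balls are consistent.

Their proof has three stages, and each stage is carried out once per algorithm.
The empirical distribution function of the residuals is shown to converge, then
its quantile, and then the error of the ball is split into four terms that are
bounded separately. For nearest neighbors, the first stage rests on the
regression theorem of \citet{Dev81}.

Our goal is to replace these stages by one count. A new response is covered
exactly when the fraction of its neighbors with a smaller residual is below
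$1-\alpha$. Suppose that its true residual exceeds its conditional $u$-quantile,
where $u>1-\alpha$. Each neighbor has a true residual at most \emph{its own}
conditional $u$-quantile with probability at least $u$, wherever it is located.
Nearly all such neighbors have a smaller residual than the new response, which
is therefore unlikely to be covered. The case $u<1-\alpha$ is symmetric.

\subsection{Notation and problem definition}

Let $(X,Y)$ take values in $\R^p\times\mathcal{Y}$, let $\mu$ be the law of $X$,
and let $\mathcal{B}(y,r)$ denote the closed ball for a metric $d_2$ on
$\mathcal{Y}$. In \citet{LM24} the regression function $m:\R^p\to\mathcal{Y}$ is
the conditional Fr\'echet mean for a separable metric $d_1$. Here $m$ may be any
fixed map, so $d_1$ plays no role. All maps and distances that appear are assumed
to be measurable.

The sample $\mathcal{D}_n$ consists of i.i.d.\ copies of $(X,Y)$ and is
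independent of $(X,Y)$. It is split into $\Dtr$, which yields an estimator $\tm$
of $m$, and $\Dte=\{(X_i,Y_i):1\le i\le n_2\}$. Limits are taken as
$n\to\infty$ unless stated otherwise. Put
\[
R=d_2(Y,m(X)),\qquad \tR=d_2(Y,\tm(X)),\qquad \Delta(x)=d_2(\tm(x),m(x)),
\]
and define $R_i$ and $\tR_i$ in the same way from $(X_i,Y_i)$. Let
$G(t,x)=\Prob(R\le t\mid X=x)$ be a regular conditional distribution function,
with left limits $G(t-,x)$. For $0<u<1$, the quantile
$q_u(x)=\min\{t:G(t,x)\ge u\}$ is a finite Borel function of $x$, and
\begin{equation}\label{eq:quantile}
G(q_u(x)-,x)\le u\le G(q_u(x),x).
\end{equation}
We fix $\alpha\in(0,1)$ and write $\tau=1-\alpha$. The following definitions are
those of \citet{LM24}.

\begin{definition}
The law of $(X,Y)$ is \emph{homoscedastic} if $G(t,x)$ does not depend on $x$.
\end{definition}

\begin{definition}
The \emph{oracle region} is $C^\alpha(x)=\mathcal{B}(m(x),q_\tau(x))$. An
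estimated region $\tC$ is \emph{consistent} if its integrated error
$\Prob(Y\in\tC(X)\triangle C^\alpha(X)\mid\mathcal{D}_n)$ tends to zero in
probability.
\end{definition}

By Markov's inequality, consistency follows from
\begin{equation}\label{eq:goal}
\Prob\bigl(Y\in\tC(X)\triangle C^\alpha(X)\bigr)\to0,
\end{equation}
and this is the statement we prove.

\subsection{Contributions}

\begin{enumerate}
\item We prove both consistency theorems from the single inequality
\eqref{eq:count}, whose only probabilistic ingredient is the variance of an
average of independent indicators. The homoscedastic theorem then follows at
once.
\item For the heteroscedastic theorem, we replace Devroye's theorem by two
classical facts about the location of one randomly chosen neighbor
(Lemma~\ref{lem:nn}), and we prove them. Beyond elementary probability, the only
result quoted in the proofs is Lusin's theorem.
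\item The argument gives somewhat more than the original statements. It needs no
moment condition, and $\tm$ need only converge in probability. A continuous
residual distribution need not have a unique quantile. The condition
$k/\log n\to\infty$, which appears in Lemma~1 of \citet{LM24} although not in
their theorem, is never used.
\end{enumerate}

\subsection{Literature overview}

\subsubsection{Uncertainty quantification}

The closest work is \citet{LM24}, together with its expanded version
\citep{LM25}. Our comparisons refer to the proofs in the former; we have not
examined those in the latter. Convergence of split conformal sets to an oracle
was proved for real responses by \citet{Lei18}, and it is treated for general
scores by \citet[Section~5.4]{ABB24}. That treatment establishes convergence of
the conformal quantile first and transfers it to the sets afterwards. Nearest
neighbor prediction intervals were studied by \citet{GW19}. For prediction sets
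in metric spaces that need not be balls, see \citet{ZM25} and \citet{QYY26}.

The count combines two known ideas. The first is to describe a prediction set by
ranks, which is basic to conformal prediction \citep{VGS05}.
\citet[Section~4.3]{BCK26} use ranks to bound the conditional coverage of a
nearest neighbor set under local regularity conditions, also without
approximating a quantile. The second is that the indicators of observations
falling below their own conditional quantiles form a pivot given the predictors.
\citet{CHJ09} base finite sample inference for quantile regression on this
property.

\subsubsection{Nearest neighbor methods}

Lemma~\ref{lem:nn} is not new in substance. Part~(a) and its proof by cones are
due to \citet{Sto77}, who also obtained consistent estimates of the conditional
quantiles of an observed real response. General norms and distance ties are
discussed by \citet{CKP20}. Part~(b) combines part~(a) and Lusin's theorem with
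the fact that neighbors approach the query point \citep{CH67}; \citet{AC21} argue
in this way for a single nearest neighbor. The law of a uniformly chosen
neighbor is studied systematically by \citet{GPWW26}.

\section{Mathematical models}

Both theorems hold under the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] $n_2\to\infty$.
\item[(ii)] $\Delta(X)\to0$ in probability.
\item[(iii)] $\Prob\bigl(G(R-,X)\le\tau\le G(R,X)\bigr)=0$; that is, $R$ is almost
surely not a $\tau$-quantile of its conditional distribution.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:hyp}
The hypotheses of \citet{LM24} imply Assumption~\ref{ass}. They include (i). They
also require $\E(\Delta(X)\mid\Dtr)\to0$ in probability, which gives (ii) because
\[
\Prob(\Delta(X)>\delta)\le\E\min\{1,\E(\Delta(X)\mid\Dtr)/\delta\}\to0
\qquad\text{for all }\delta>0.
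\]
Finally, they require the quantile to be unique and a continuity point: for
$\mu$-almost every $x$, the equation $G(t,x)=\tau$ has exactly one solution $q$,
and $G(\cdot,x)$ is continuous at $q$. Then $G(t,x)<\tau$ for $t<q$ and
$G(t-,x)>\tau$ for $t>q$. Given $X=x$, the event in (iii) therefore forces $R=q$,
which has probability zero.

Condition (iii) also holds whenever almost every $G(\cdot,x)$ is continuous,
since $G(R,X)$ is then uniformly distributed.
\end{remark}

\subsection{Homoscedastic case}

\begin{algorithm}[ht]
\caption{Global radius \citep{LM24}}\label{alg:hom}
\begin{enumerate}
\item Fit $\tm$ on $\Dtr$ and compute $\tR_1,\dots,\tR_{n_2}$.
\item Let $\tq$ be the $\lceil\tau n_2\rceil$-th smallest of these residuals.
\item Return $\tC(x)=\mathcal{B}(\tm(x),\tq)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:hom}
If the law of $(X,Y)$ is homoscedastic and Assumption~\ref{ass} holds, then the
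region of Algorithm~\ref{alg:hom} satisfies \eqref{eq:goal} and is consistent.
\end{theorem}

The proof is in Appendix~\ref{app:hom}. By Remark~\ref{rem:hyp}, this result
contains Theorem~3 of \citet{LM24}.

\begin{example}
The uniqueness in Remark~\ref{rem:hyp} cannot simply be omitted. Let $X$ be
constant, and let $Y$ be real and symmetric, with $|Y|$ uniform on $[0,1]$ with
probability $\tau$ and equal to $2$ otherwise. Take $\tm=m=0$. Then $G$ is
continuous at $q_\tau=1$ and equals $\tau$ there. By the central limit theorem,
however, $\Prob(\tq=2)\to1/2$, and on that event the integrated error is
$\alpha$.
\end{example}

\subsection{Heteroscedastic case}

Fix a norm on $\R^p$ and an integer $k=k_n$ with $1\le k\le n_2$. A
\emph{$k$-neighborhood} of $x$ is a set $N(x)\subset\{1,\dots,n_2\}$ such that
\begin{equation}\label{eq:nbhd}
|N(x)|\ge k
\qquad\text{and}\qquad
\#\{1\le j\le n_2:\|X_j-x\|<\|X_i-x\|\}<k\quad\text{for all }i\in N(x).
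\end{equation}
It may be chosen as any measurable function of $x$, of $X_1,\dots,X_{n_2}$, and
of independent auxiliary randomness. Thus ties may be broken by index or at
random, or all tied points may be kept.

\begin{algorithm}[ht]
\caption{Local radius \citep{LM24}}\label{alg:het}
\begin{enumerate}
\item Fit $\tm$ on $\Dtr$ and compute $\tR_1,\dots,\tR_{n_2}$.
\item Let $\tq(x)$ be the $\lceil\tau|N(x)|\rceil$-th smallest of the $\tR_i$ with
$i\in N(x)$.
\item Return $\tC(x)=\mathcal{B}(\tm(x),\tq(x))$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:het}
If Assumption~\ref{ass} holds, $k\to\infty$ and $k/n_2\to0$, then the region of
Algorithm~\ref{alg:het} satisfies \eqref{eq:goal} and is consistent.
\end{theorem}

The proof is in Appendix~\ref{app:het}. By Remark~\ref{rem:hyp}, this result
contains Theorem~5 of \citet{LM24}.

\begin{remark}\label{rem:variant}
We use the residuals $d_2(Y_i,\tm(X_i))$, as the proof in \citet{LM24} does. The
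statement of their second algorithm also mentions the residuals
$d_2(Y_i,\tm(x))$, centered at the query point. Theorem~\ref{thm:het} holds for
these as well, provided that $(\mathcal{Y},d_2)$ is separable; see the end of
Appendix~\ref{app:het}.

This variant does need such a proviso. On $\mathcal{Y}=\R^2$ take
$d_2(y,z)=\|y-z\|_2+\ind\{y_1\ne z_1\}$. Let $Y=(X,\epsilon)$ with $X$ and
$\epsilon$ independent and uniform on $[-1,1]$, and let $\tm(x)=m(x)=(x,0)$.
Almost surely every $d_2(Y_i,\tm(X))$ is at least $1$, while $R=|\epsilon|\le1$.
The integrated error is then $\alpha$ for every $n$.
\end{remark}

\section{Discussion}

The proof is short because each residual is compared with its own conditional
quantile. Comparing all residuals with a common threshold $t$ produces indicators
with unknown means $G(t,X_i)$, and hence a regression problem. Our indicators
have means bounded by $u$ on the required side at every location. Working with
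ranks then makes it unnecessary to perturb the center and the radius separately,
or to know anything about the continuity of the law of $\tR$.

The response space enters only through the triangle inequality. The geometry of
$\R^p$ enters only through Lemma~\ref{lem:nn}, and some such input is to be
expected, since nearest neighbor averages can be inconsistent in infinite
dimensions \citep{CG06}. We have treated consistency only, and we make no claim
about rates of convergence.

\appendix

\section{Theory}

\subsection{The counting argument}

Algorithm~\ref{alg:hom} is Algorithm~\ref{alg:het} with $k=n_2$, so we treat the
two together. Write $N=N(X)$, and let a bar denote an average over $i\in N$.
Given all other random variables, let $I$ be uniformly distributed on $N$. For a
level $u\in(0,1)$, put
\[
S=R-q_u(X),\qquad S_i=R_i-q_u(X_i),\qquad
e_i=\bigl|(\tR_i-\tR)-(S_i-S)\bigr|.
\]
The triangle inequality gives
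\begin{equation}\label{eq:e}
e_i\le\Delta(X)+\Delta(X_i)+|q_u(X_i)-q_u(X)|.
\end{equation}

\begin{proposition}\label{prop:count}
Suppose that Assumption~\ref{ass}(iii) holds, that $k\to\infty$, and that
$e_I\to0$ in probability for each $u\in(0,1)$. Then \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
Let $V_i=\ind\{\tR_i<\tR\}$. By the definition of the radius, $Y\in\tC(X)$ if and
only if $\overline V<\tau$. Fix $u\ne\tau$ and let $b_i=\ind\{0<|S|\le e_i\}$.
\begin{itemize}
\item If $u>\tau$, put $E_u=\{S>0,\ Y\in\tC(X)\}$ and $\xi_i=\ind\{S_i\le0\}$.
When $S_i\le0<S$ and $b_i=0$, we have $\tR_i-\tR\le-S+e_i<0$. Hence on $E_u$ we
have $\xi_i\le V_i+b_i$, and so $\overline\xi\le\tau+\overline b$.
\item If $u<\tau$, put $E_u=\{S<0,\ Y\notin\tC(X)\}$ and $\xi_i=\ind\{S_i<0\}$.
When $S<0\le S_i$ and $b_i=0$, we have $\tR_i-\tR\ge|S|-e_i>0$. Hence on $E_u$ we
have $\xi_i\ge V_i-b_i$, and so $\overline\xi\ge\tau-\overline b$.
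\end{itemize}
Given $X,X_1,\dots,X_{n_2}$ and $N$, the indicators $\xi_i$ are independent, so
$\overline\xi$ has conditional variance at most $1/(4k)$. By
\eqref{eq:quantile}, its conditional mean $\pi$ is at least $u$ in the first case
and at most $u$ in the second. In both cases
$|u-\tau|\le|\overline\xi-\pi|+\overline b$ on $E_u$. Taking expectations,
\begin{equation}\label{eq:count}
|u-\tau|\,\Prob(E_u)\le\frac1{2\sqrt k}+\Prob(0<|S|\le e_I).
\end{equation}
For every $\delta>0$ the last term is at most
$\Prob(0<|S|\le\delta)+\Prob(e_I>\delta)$, and $S$ does not depend on $n$.
Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\Prob(E_u)\to0$.

Now let $0<\eta<\min(\tau,1-\tau)$. Recall that $Y\in C^\alpha(X)$ if and only if
$R\le q_\tau(X)$. Thus $Y\in\tC(X)\triangle C^\alpha(X)$ implies $E_{\tau-\eta}$,
or $E_{\tau+\eta}$, or $q_{\tau-\eta}(X)\le R\le q_{\tau+\eta}(X)$. By
\eqref{eq:quantile},
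\[
\limsup_{n\to\infty}\Prob\bigl(Y\in\tC(X)\triangle C^\alpha(X)\bigr)
\le\Prob\bigl(G(R-,X)-\eta\le\tau\le G(R,X)+\eta\bigr).
\]
As $\eta\downarrow0$, the right side decreases to the probability in
Assumption~\ref{ass}(iii), which is zero.
\end{proof}

\begin{remark}
If the radius is computed at a deterministic level $\tau_n\to\tau$, then for
large $n$ the bound \eqref{eq:count} holds with $|u-\tau_n|$ on the left, and
nothing else changes. This covers the conformal correction
$\tau_n=\tau(1+1/n_2)$.
\end{remark}

\subsection{Homoscedastic case}\label{app:hom}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Here $k=n_2\to\infty$ and $q_u$ is constant, so \eqref{eq:e} gives
$e_I\le\Delta(X)+\Delta(X_I)$. Since $I$ is independent of the data,
$\Delta(X_I)$ has the same law as $\Delta(X)$. Hence $e_I\to0$ in probability,
and Proposition~\ref{prop:count} applies.
\end{proof}

\subsection{Heteroscedastic case}\label{app:het}

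We use Lusin's theorem in the following form \citep[Section~7.5]{Dud02}. If $f$
is a Borel map from $\R^p$ to a separable metric space and $\eta>0$, then there
is a compact set $K$ with $\mu(K^c)\le\eta$ such that the restriction of $f$ to
$K$ is continuous.

\begin{lemma}\label{lem:nn}\leavevmode
\begin{enumerate}
\item[(a)] There is a constant $\gamma$, depending only on $p$ and the norm, such
that $\Prob(X_I\in A)\le(1+\gamma)\mu(A)$ for every Borel set $A$.
\item[(b)] If $k/n_2\to0$ and $f$ is a Borel map from $\R^p$ to a separable metric
space with metric $\rho$, then $\rho(f(X_I),f(X))\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_0=X$, so that $X_0,\dots,X_{n_2}$ are exchangeable.

(a) Cover the unit sphere by finitely many sets of diameter less than $1$, say
$\gamma$ of them, and consider the cones they generate. If $v$ and $w$ lie in the
same cone and $0<\|w\|\le\|v\|$, then
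\begin{equation}\label{eq:cone}
\|v-w\|\le\|v\|-\|w\|+\|w\|\,\Bigl\|\frac{v}{\|v\|}-\frac{w}{\|w\|}\Bigr\|<\|v\|.
\end{equation}
Write $i\rightsquigarrow j$ if $X_i\ne X_j$ and at most $k$ indices
$l\in\{0,\dots,n_2\}$ satisfy $\|X_l-X_i\|<\|X_j-X_i\|$. Fix a cone and consider
the indices $l\rightsquigarrow0$ for which $X_l-X_0$ lies in it. If there are
any, let $i$ be one that maximizes $\|X_i-X_0\|$. By \eqref{eq:cone}, all of them
satisfy $\|X_l-X_i\|<\|X_0-X_i\|$, so there are at most $k$ of them. In total, at
most $\gamma k$ indices satisfy $i\rightsquigarrow0$.

By \eqref{eq:nbhd}, if $i\in N$ and $X_i\ne X_0$, then $0\rightsquigarrow i$.
Exchanging $X_0$ and $X_i$ in the $i$-th term below, we obtain
\[
\Prob(X_I\in A,\,X_I\ne X_0)
\le\frac1k\sum_{i=1}^{n_2}\Prob(X_i\in A,\,0\rightsquigarrow i)
=\frac1k\sum_{i=1}^{n_2}\Prob(X_0\in A,\,i\rightsquigarrow0)
\le\gamma\mu(A).
\]
Adding $\Prob(X_I\in A,\,X_I=X_0)\le\mu(A)$ proves (a).

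(b) Fix $\delta,\eta>0$ and take $K$ from Lusin's theorem. By uniform continuity,
there is $h>0$ such that $\rho(f(x),f(x'))\le\delta$ whenever $x,x'\in K$ and
$\|x-x'\|\le h$. Cover $K$ by finitely many balls of diameter $h$, say $M$ of
them. If $X_0$ lies in one such ball and $\|X_I-X_0\|>h$, then by
\eqref{eq:nbhd} the index $0$ is one of at most $k$ indices $l$ with $X_l$ in
that ball. By exchangeability, this has probability at most $k/(n_2+1)$ for each
ball. Adding the probabilities that $X_0\notin K$ and that $X_I\notin K$, and
using (a), we get
\[
\Prob\bigl(\rho(f(X_I),f(X))>\delta\bigr)\le\frac{Mk}{n_2+1}+(2+\gamma)\eta.
\]
Let $n\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
The pair $(X,X_I)$ is independent of $\Dtr$. Conditionally on $\Dtr$, apply
Lemma~\ref{lem:nn}(a) to $A=\{x:\Delta(x)>\delta\}$. Averaging gives
\[
\Prob(\Delta(X_I)>\delta)\le(1+\gamma)\,\Prob(\Delta(X)>\delta)\to0
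\qquad\text{for all }\delta>0.
\]
By Lemma~\ref{lem:nn}(b), $q_u(X_I)-q_u(X)\to0$ in probability. Hence
$e_I\to0$ in probability by \eqref{eq:e}, and Proposition~\ref{prop:count}
applies.
\end{proof}

For the variant in Remark~\ref{rem:variant}, set $\tR_i=d_2(Y_i,\tm(X))$. The
proof of Proposition~\ref{prop:count} did not use the form of $\tR_i$. In
\eqref{eq:e}, the term $\Delta(X_i)$ is replaced by
$\Delta(X)+d_2(m(X_i),m(X))$. At $i=I$ this tends to zero in probability, by
Assumption~\ref{ass}(ii) and Lemma~\ref{lem:nn}(b) with $f=m$.

\end{document}
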